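# Sharp thresholds for differential equilibrium and global convergence of gradient descent-ascent in random games on spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Local analyses of Riemannian gradient descent-ascent (GDA) assume that a differential Stackelberg equilibrium exists and that the algorithm starts near it. We remove both assumptions for high-dimensional Gaussian polynomial games on $S^{n-1}\times S^{m-1}$, weighted so that the two players have gradients of equal size. The outcome depends on one roughness parameter $\kappa$. If $m\le 3n$, then with probability tending to one there is a unique local minimax point when $\kappa<(n+m)/4n$, and none when $\kappa>(n+m)/4n$. For every ratio $m/n$, GDA converges globally at a dimension-free linear rate when $\kappa<1$, and this threshold is sharp. Hence, for $m\le3n$, plain GDA finds a local minimax point whenever there is one. Between the two thresholds it converges to a point that is not local minimax, and a large learning rate ratio destroys convergence. For $n=m$ and $\kappa>1$, no learning rate ratio makes any critical point stable.

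## 1 Introduction

A Riemannian min-max problem is a zero-sum game
$$\min_{x\in\mathcal M_1}\max_{y\in\mathcal M_2}f(x,y)$$
whose strategy spaces are manifolds. Such games arise in robust PCA and in GANs with orthogonality constraints. Global convergence is known under convexity or Polyak–Łojasiewicz assumptions (Table 1). Without them, the usual target is a local minimax point (Jin et al., 2020), which for generic $f$ is a differential Stackelberg equilibrium, or DSE (Fiez et al., 2020). Zhang (2025) proved that GDA with a large learning rate ratio $\tau$ converges linearly to a DSE on a manifold when started nearby. On the basis of GAN experiments, that paper suggests that DSE may also describe where training ends up from a distant start.

This leaves three questions. Does a DSE exist? Does GDA reach it? Is a large $\tau$ the right choice?

In the worst case, local minimax points may be absent (Jin et al., 2020), and GDA may be attracted to other points or to cycles (Daskalakis and Panageas, 2018; Hsieh et al., 2021). Under box constraints, even first-order solutions require exponentially many queries (Bernasconi et al., 2026). Recent methods designed to converge only to local minimax points (Hu and Simchi-Levi, 2026; arXiv:2612.22308) address which limits an algorithm selects. These results do not say what happens in a typical game. We answer the three questions, with exact thresholds, for Gaussian random games on spheres.

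**Table 1.** Convergence guarantees for Riemannian min-max problems.

| Reference | Assumption | Guarantee |
|---|---|---|
| Jordan et al. (2022) | Geodesically convex-concave | Global, Nash equilibrium |
| Huang and Gao (2023) | Strongly concave in $y$ | Global, stationary point of $\max_y f$ |
| Han et al. (2023) | Squared gradient norm is Polyak–Łojasiewicz | Global, critical point |
| Zhang (2025) | $C^2$ game with a DSE | Local, DSE |
| This work | Gaussian game on spheres | Global, with a threshold for existence of DSE |

Section 2 defines the games and determines when they have a DSE. Section 3 reduces their dynamics to a deterministic iteration, proves global convergence, and studies the role of $\tau$. Section 4 states what remains open.

The model is a two-species spherical spin glass. Counting critical points of such landscapes goes back to Fyodorov (2004) and Auffinger et al. (2013), and Baskerville et al. (2022) applied it to a model of GANs. The closest work is by Huang and Sellke (2023a,b). For $\kappa<1$ and nondegenerate mixtures, their results give exactly four critical points, which a message-passing algorithm tuned to the covariance can locate. That count is not new here. Our questions concern the min-max type of the critical points and the behavior of ordinary GDA.

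Transitions to chaos were predicted by physics methods for asymmetric networks (Sompolinsky et al., 1988) and for learning in random matrix games (Galla and Farmer, 2013). Ben Arous et al. (2021) found a phase without stable equilibria for a different class of random vector fields.

Our contributions are:

- The exact threshold for existence of local minimax points when $m\le3n$ (Theorems 2.1 and 2.2).
- Global linear convergence of GDA for $\kappa<1$, and a matching failure for $\kappa>1$ that also covers extragradient and momentum methods (Theorems 3.1 and 3.2).
- A regime where $\tau=1$ converges and every large $\tau$ fails, and a regime where every $\tau$ fails (Theorem 3.3).

## 2 Differential equilibrium in random games

### 2.1 Setup

Fix a rational $\alpha\in(0,1)$. Let $\beta=1-\alpha$, $n=\alpha N$ and $m=\beta N$. The players choose $z=(x,y)$ in the product of unit spheres $\mathcal M=S^{n-1}\times S^{m-1}$. Fix a polynomial
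$$\zeta(r)=\sum_{p=1}^P\zeta_pr^p,\qquad \zeta_p\ge0,\qquad \zeta'(1)=1,\qquad \kappa:=\zeta''(1)>0 .$$
Let $Z_p$ be independent standard Gaussian elements of the spaces $\mathrm{Sym}^p(\mathbb R^N)$ of symmetric tensors, with the Frobenius inner product. Define
$$h(v)=\sum_p\sqrt{\zeta_p/N}\,\langle Z_p,v^{\otimes p}\rangle,\qquad f(x,y)=\frac{h(\sqrt\beta\,x,\sqrt\alpha\,y)}{\sqrt{\alpha\beta}} .$$
Thus $f$ is the centered Gaussian field with covariance $(\frac1n+\frac1m)\,\zeta(\beta\langle x,x'\rangle+\alpha\langle y,y'\rangle)$. The weights make both gradients have norm close to $1$ at a fixed point. Degree $p$ contributes a share $p\zeta_p$ of the squared gradient, and $1+\kappa$ is the resulting mean degree.

We write *w.h.p.* for probability tending to one as $N\to\infty$. Constants never depend on $N$.

Write the Riemannian Hessian and the two Lagrange multipliers as
$$\mathbf H=\begin{pmatrix}\mathbf C&\mathbf B\\ \mathbf B^\top&-\mathbf A\end{pmatrix},\qquad c=-\langle x,\nabla_xf\rangle,\qquad a=\langle y,\nabla_yf\rangle .$$

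**Definition 2.1.** A critical point is a *DSE* if $\mathbf A\succ0$ and $\mathbf C+\mathbf B\mathbf A^{-1}\mathbf B^\top\succ0$. It is a *differential Nash equilibrium* (DNE) if $\mathbf A\succ0$ and $\mathbf C\succ0$.

Every DSE is a local minimax point, and the converse holds where $\mathbf A$ and $\mathbf H$ are invertible (Jin et al., 2020). In our model they are almost surely invertible at all critical points (Appendix A.3), so the two notions coincide.

### 2.2 Existence of DSE and DNE

**Theorem 2.1.** *Let $\kappa<1$. Then w.h.p. $f$ has exactly four critical points, and exactly one of them, $z^*$, has $c>0$ and $a>0$. At $z^*$, in probability,*
$$\lambda_{\min}(\mathbf A)\to1-2\sqrt{\alpha\kappa},\qquad \lambda_{\min}(\mathbf C)\to1-2\sqrt{\beta\kappa}.$$
*If $\kappa<1/(4\alpha)$, then w.h.p. $z^*$ is a DSE and the only local minimax point. In that case it is a DNE if $\kappa<1/(4\beta)$, and it is not a DNE if $\kappa>1/(4\beta)$.*

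The proof is given in Appendix B. Rougher games can have many more critical points, and one might expect some of them to be local minimax. The next theorem shows that none is.

**Theorem 2.2.** *Let $\alpha\ge1/4$ and $\kappa>1/(4\alpha)$. Then w.h.p. $f$ has no local minimax point.*

The proof is given in Appendix C. There is no upper restriction on $\kappa$.

**Example.** The cubic games $\zeta(r)=(1-\kappa/2)r+\kappa r^3/6$, with $0<\kappa\le2$, pass through every regime of this article.

## 3 Simultaneous min-max algorithms

With projection as the retraction, $\tau$-GDA iterates the map
$$\mathbf T(x,y)=\left(\frac{x-\gamma\operatorname{grad}_xf}{\|x-\gamma\operatorname{grad}_xf\|},\ \frac{y+\tau\gamma\operatorname{grad}_yf}{\|y+\tau\gamma\operatorname{grad}_yf\|}\right).$$
Its fixed points are the critical points of $f$. There its Jacobian is $I-\gamma J_\tau\mathbf H$, where $J_\tau=\operatorname{diag}(I,-\tau I)$. By GDA we mean $\tau=1$.

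### 3.1 A deterministic model of the dynamics

**Definition 3.1.** In a *symmetric method*, $x_{t+1}$ is a unit vector formed as a linear combination of $x_0,-\nabla_xf(z_0),\dots,-\nabla_xf(z_t)$. The coefficients are continuous functions, independent of $N$, of the Gram matrix of these vectors. The same rule produces $y_{t+1}$ from $y_0,\nabla_yf(z_0),\dots,\nabla_yf(z_t)$.

This includes GDA with any step-size sequence. It also includes its extragradient, optimistic and momentum versions, with projections used for retraction and transport and with auxiliary points counted as iterates.

Let $o$ be a unit vector. Define nested finite-dimensional Euclidean spaces and a map $\Phi:\mathcal H_k\to\mathcal F_k$ by
$$\mathcal H_0=\mathbb Ro,\quad \mathcal F_k=\bigoplus_{p=1}^P\mathrm{Sym}^{p-1}(\mathcal H_k),\quad \mathcal H_{k+1}=\mathbb Ro\oplus\mathcal F_k,\quad \Phi(w)=\big(\sqrt{p\zeta_p}\,w^{\otimes(p-1)}\big)_p .$$
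Since $\langle\Phi(w),\Phi(w')\rangle=\zeta'(\langle w,w'\rangle)$, the map $\Phi$ sends unit vectors to unit vectors. It multiplies the length of every curve on the unit sphere by $\sqrt\kappa$.

**Proposition 3.1.** *Fix $k$, and let $z_0$ be independent of $f$. There are random linear maps $X:\mathcal H_{k+1}\to\mathbb R^n$ and $Y:\mathcal H_{k+1}\to\mathbb R^m$, with $Xo=x_0$ and $Yo=y_0$, such that in probability $X^\top X\to I$, $Y^\top Y\to I$, and*
$$\sup_{w\in\mathcal H_k,\ \|w\|\le1}\Big(\|\nabla_xf(Xw,Yw)+X\Phi(w)\|+\|\nabla_yf(Xw,Yw)-Y\Phi(w)\|\Big)\to0 .$$

The proof is given in Appendix D. Gradient dynamics in a random landscape usually acquire a memory term, because the iterates are correlated with earlier gradients. Here the contributions of descent and ascent cancel.

Run a symmetric method from $w_0=o$ with $\Phi$ in place of the gradients, and let $\theta_t$ be the angle between $w_t$ and $\Phi(w_t)$. The gradient of $f$ is w.h.p. $O(1)$-Lipschitz. Induction on $t$ therefore gives $z_t-(Xw_t,Yw_t)\to0$. For each fixed $t$, in probability,
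$$\|\operatorname{grad}_xf(z_t)\|,\ \|\operatorname{grad}_yf(z_t)\|\to\sin\theta_t,\qquad c(z_t),\ a(z_t)\to\cos\theta_t. \tag{1}$$

### 3.2 Global convergence of GDA

**Theorem 3.1.** *Let $\kappa<1$, $0<\gamma\le1$ and $1-\gamma(1-\sqrt\kappa)<\rho<1$. There is a constant $C_0$ such that, for any $z_0$ independent of $f$, the GDA iterates satisfy w.h.p.*
$$\operatorname{dist}(z_t,z^*)\le C_0\rho^t\qquad\text{for all }t\ge0 .$$

The proof is given in Appendix E. The bound holds for all $t$ simultaneously, so the iterates converge in each sampled game, and accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ gradients. For $n=m$ and $1/2<\kappa<1$, both $\mathbf A$ and $\mathbf C$ are indefinite at $z^*$. The game is then not convex-concave even near the limit.

**Corollary 3.1.** *Let $m\le3n$ and $\kappa\ne1/(4\alpha)$. Then w.h.p. either $f$ has no local minimax point, or it has exactly one and GDA converges to it linearly.*

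The condition $\kappa<1$ cannot be relaxed by another symmetric method.

**Theorem 3.2.** *Let $\kappa>1$, so that $\Delta=\max_{0\le q\le1}(q-\zeta'(q))>0$. For every symmetric method, every $z_0$ independent of $f$ and every fixed $t$, w.h.p. both players' Riemannian gradients have norm greater than $\Delta$ at $z_0,\dots,z_t$.*

The proof is given in Appendix F. For the cubic games, $\Delta=(\kappa-1)^2/(2\kappa)$.

### 3.3 The learning rate ratio

Call a critical point *$\tau$-stable* if every eigenvalue of $J_\tau\mathbf H$ has nonnegative real part.

**Theorem 3.3.**

*(a) If $\alpha\ge1/4$ and $\kappa>1/(4\alpha)$, there is a constant $\tau_0$ such that w.h.p. no critical point is $\tau$-stable for any $\tau\ge\tau_0$.*

*(b) If $\alpha=1/2$ and $\kappa>1$, then w.h.p. no critical point is $\tau$-stable for any $\tau>0$.*

*For these $\tau$ and every $\gamma>0$, the set of starting points from which $\tau$-GDA converges has measure zero.*

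The proof is given in Appendix G. Here $\tau$ and $\gamma$ may be chosen after seeing $f$. Table 2 summarizes the case of equal dimensions.

**Table 2.** The three regimes for $n=m$.

| | $\kappa<1/2$ | $1/2<\kappa<1$ | $\kappa>1$ |
|---|---|---|---|
| Local minimax points | One | None | None |
| GDA | Converges globally | Converges globally | Does not converge |
| $\tau$-GDA, large $\tau$ | Converges locally for small $\gamma$ (Zhang, 2025) | Does not converge | Does not converge |

## 4 Conclusion

For $m\le3n$, DSE describes the limit of GDA in these games exactly up to $\kappa=(n+m)/4n$. Beyond that value it does not exist, and a large learning rate ratio prevents convergence. If the maximizing player has at least three times as many variables, the limit is a DSE throughout the convergent regime.

These are average-case results for Gaussian games with balanced weights, and they do not prove convergence for GANs. We have not decided whether a DSE exists when $m>3n$ and $\kappa>1$. The global behavior of $\tau$-SGA is also open, since it is not a symmetric method.

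## References

- A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 2013.
- J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
- N. Baskerville, J. Keating, F. Mezzadri, J. Najnudel. A spin glass model for the loss surfaces of generative adversarial networks. *J. Stat. Phys.*, 2022.
- G. Ben Arous, P. Bourgade, B. McKenna. Landscape complexity beyond invariance and the elastic manifold. *Comm. Pure Appl. Math.*, 2024.
- G. Ben Arous, Y. Fyodorov, B. Khoruzhenko. Counting equilibria of large complex systems by instability index. *PNAS*, 2021.
- M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
- P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 1997.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
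- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- C. Daskalakis, I. Panageas. The limit points of (optimistic) gradient descent in min-max optimization. *NeurIPS*, 2018.
- Z. Fan, Y. Sun, Z. Wang. Principal components in linear mixed models with general bulk. *Ann. Statist.*, 2021.
- T. Fiez, B. Chasnov, L. Ratliff. Implicit learning dynamics in Stackelberg games. *ICML*, 2020.
- *First-order convergence to local minimax points.* arXiv:2612.22308, 2026.
- Y. Fyodorov. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. *Phys. Rev. Lett.*, 2004.
- T. Galla, J. D. Farmer. Complex dynamics in learning complicated games. *PNAS*, 2013.
- U. Haagerup, F. Larsen. Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.*, 2000.
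- A. Han, B. Mishra, P. Jawanpuria, P. Kumar, J. Gao. Riemannian Hamiltonian methods for min-max optimization on manifolds. *SIAM J. Optim.*, 2023.
- M. Hirsch, C. Pugh, M. Shub. *Invariant Manifolds*. Springer, 1977.
- Y.-P. Hsieh, P. Mertikopoulos, V. Cevher. The limits of min-max optimization algorithms. *ICML*, 2021.
- H. Hu, D. Simchi-Levi. Beyond second-order stationarity: finding local minimax points with gradient and comparison oracles. arXiv:2611.38362, 2026.
- B. Huang, M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv, 2023a.
- B. Huang, M. Sellke. Optimization algorithms for multi-species spherical spin glasses. arXiv, 2023b.
- F. Huang, S. Gao. Gradient descent ascent for minimax problems on Riemannian manifolds. *IEEE TPAMI*, 2023.
- C. Jin, P. Netrapalli, M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.
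- M. Jordan, T. Lin, E. Vlatakis-Gkaragkounis. First-order algorithms for min-max optimization in geodesic metric spaces. *NeurIPS*, 2022.
- L. Pastur. On the spectrum of random matrices. *Theor. Math. Phys.*, 1972.
- H. Sompolinsky, A. Crisanti, H.-J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 1988.
- S. Zhang. Local convergence of simultaneous min-max algorithms to differential equilibrium on Riemannian manifold. *ICLR*, 2025. arXiv:2405.13392.

## A Notations and tools

### A.1 The law at one point

Put $S=\operatorname{diag}((\beta/\alpha)^{1/4}I,(\alpha/\beta)^{1/4}I)$, $J=J_1$ and $D=JS^2$. These act blockwise on $\mathbb R^n\times\mathbb R^m$ or on a tangent space of $\mathcal M$. For $E=\operatorname{diag}(E_1I,E_2I)$, write $\overline{\operatorname{tr}}E=\alpha E_1+\beta E_2$. Thus $\overline{\operatorname{tr}}D=0$ and $\overline{\operatorname{tr}}D^2=1$.

The index of a symmetric matrix is its number of negative eigenvalues. Define $W=W(z)$ by
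$$\mathbf H=\sqrt\kappa\,SWS+\operatorname{diag}(cI,-aI).$$

By a net argument, w.h.p. each $Z_p$ has injective norm $O(\sqrt N)$. On this event, the derivatives of $f$ up to order three are $O(1)$ on bounded sets, and $(c,a)$ stays in a fixed square $\mathcal B$. All pathwise estimates are made on this event.

**Lemma A.1.** *At a fixed $z$, the following are independent: $\operatorname{grad}_xf\sim\mathcal N(0,I/n)$, $\operatorname{grad}_yf\sim\mathcal N(0,I/m)$, the matrix $W$, and $(c,a)$. The matrix $W$ is GOE of size $N-2$ with off-diagonal variance $1/N$. The pair $(c,a)$ has density proportional to $e^{-NR}$, where*
$$R(c,a)=\frac{(\alpha c+\beta a)^2}2+\frac{\alpha\beta(c-a)^2}{2(1+\kappa)} .$$

*Proof.* Complete $\hat z=(\sqrt\beta x,\sqrt\alpha y)$ and $(\sqrt\alpha x,-\sqrt\beta y)$ to an orthonormal basis using tangent vectors. The derivatives of $h$ at $\hat z$ along the first two vectors are $\sqrt{\alpha\beta}(a-c)$ and $-(\alpha c+\beta a)$. Their variances are $(1+\kappa)/N$ and $1/N$. The tangential gradient of $h$ has covariance $I/N$, and its tangential Hessian $\sqrt\kappa W$ has the stated law. These quantities involve disjoint sets of coordinates of the $Z_p$. ∎

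### A.2 Random matrix facts

For fixed $(c,a)$, let
$$K=S^{-1}\mathbf HS^{-1}=\sqrt\kappa W+\operatorname{diag}(d_1I,d_2I),\qquad d_1=c\sqrt{\alpha/\beta},\quad d_2=-a\sqrt{\beta/\alpha}.$$
Write $(\alpha_1,\alpha_2)=(\alpha,\beta)$. The spectral law of $K$ converges to a compactly supported law $\nu$. For $\operatorname{Im}\xi>0$, its transform $G(\xi)=\int(\lambda-\xi)^{-1}d\nu$ is the unique solution in the upper half-plane of $G=\sum_s\alpha_s/(d_s-\xi-\kappa G)$ (Pastur, 1972).

By Biane (1997), $\nu$ has a continuous density bounded by $1/(\pi\sqrt\kappa)$, and $G$ extends continuously to $\mathbb R$. There $\kappa\sum_s\alpha_s|d_s-\xi-\kappa G|^{-2}\le1$, and $\xi\mapsto\xi+\kappa\operatorname{Re}G(\xi)$ is an increasing bijection of $\mathbb R$. Comparing derivatives and behavior at infinity gives
$$\int\log(\lambda-\xi)\,d\nu=\frac{\kappa G^2}2+\sum_s\alpha_s\log(d_s-\xi-\kappa G). \tag{2}$$

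Set $\omega=\kappa G(0)/\sqrt{\alpha\beta}$, $e_1=c-\beta\omega$ and $e_2=a+\alpha\omega$. Then
$$\omega=\kappa\Big(\frac1{e_1}-\frac1{e_2}\Big),\qquad \kappa\Big(\frac\beta{|e_1|^2}+\frac\alpha{|e_2|^2}\Big)\le1. \tag{3}$$
Define $\mu(c,a)=\nu(-\infty,0)$ and $L(c,a)=\int\log|\lambda|\,d\nu+\overline{\operatorname{tr}}\log S^2$. The density bound makes $\mu$ Lipschitz and $L$ continuous. The real part of (2) gives
$$L=\frac{\alpha\beta}{2\kappa}\operatorname{Re}(\omega^2)+\alpha\log|e_1|+\beta\log|e_2|. \tag{4}$$
The imaginary part gives
$$\mu=\alpha\mathbf 1_{e_1<0}+\beta\mathbf 1_{e_2>0}\ \text{ if }\omega\in\mathbb R,\qquad \partial_c\mu=-\frac{\alpha\beta\operatorname{Im}\omega}{\pi|e_1|^2}\ \text{ if }\operatorname{Im}\omega>0. \tag{5}$$
In the second case $e_1,e_2$ are not real, so (3) implies $\kappa(\beta/e_1^2+\alpha/e_2^2)\ne1$. The implicit function theorem then makes $G$ smooth in $(c,\xi)$. The right side of (2) is stationary in $G$, so its $c$-derivative is $\alpha/e_1$.

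We also use strong asymptotic freeness (Fan et al., 2021). The norm and normalized trace of any polynomial in $W$ and the block projections converge in probability to their values with $W$ replaced by a free standard semicircular element $s$. In the Fock representation, $s=\ell+\ell^*$, where $\ell^*E\ell=\overline{\operatorname{tr}}E$ for every block scalar $E$.

### A.3 Counting critical points

Put $\Sigma=\frac12+L-R$. Let $p_0$ be the density of the gradient at zero. Stirling's formula gives $\operatorname{vol}(\mathcal M)p_0=e^{N/2+o(N)}$. Throughout, properties of $W$ are invariant under changes of orthonormal frame in the two tangent spaces.

By Azaïs and Wschebor (2009, Chapter 6) and Lemma A.1, $f$ is almost surely Morse and the Kac–Rice formula holds:
$$\mathbb E\,\#\{\text{critical points with }(c,a,W)\in\mathcal A\}=\operatorname{vol}(\mathcal M)\,p_0\,\mathbb E\big[|\det\mathbf H|\,\mathbf 1_{\mathcal A}\big]. \tag{6}$$
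In particular, almost surely no critical point has $\det\mathbf A=0$.

**Lemma A.2.**

*(i) If $\Sigma<0$ on a compact set $\mathcal K$, then w.h.p. no critical point has $(c,a)\in\mathcal K$.*

*(ii) A property of a GOE matrix that fails with probability $e^{-\Omega(N^2)}$ holds w.h.p. for $W(z)$ at all critical points.*

*(iii) Suppose $\Sigma\le0$ everywhere and $\mathbb P(W\in\mathcal G)\ge1/2$. For each $\delta>0$ there is $\varepsilon>0$ such that w.h.p. every $z$ with $\|\operatorname{grad}f(z)\|\le\varepsilon$ has $W(z)$ within $\delta$ of $\mathcal G$ in operator norm.*

Part (iii) is a version of a principle of Huang and Sellke (2023a).

*Proof.* The eigenvalues of $SKS$ are those of $K$ multiplied by factors lying between the extreme eigenvalues of $S^2$ (Ostrowski's inertia theorem). The product of these factors is $\det S^2$. Hence $\det(|\mathbf H|+\eta)\le\det S^2\det(|K|+C\eta)$.

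For fixed $\eta>0$, the logarithm of the right side is an $O(1)$-Lipschitz function of the underlying standard Gaussians. Gaussian concentration and Cauchy–Schwarz give, uniformly on $\mathcal B$,
$$\mathbb E\big[\det(|\mathbf H|+\eta)\mathbf 1_{\mathcal A}\mid c,a\big]\le e^{N(L+o_\eta(1)+o(1))}\,\mathbb P(\mathcal A\mid c,a)^{1/2}, \tag{7}$$
where $o_\eta(1)\to0$ as $\eta\to0$. Together with (6), this proves (i) and (ii).

For (iii), take $r$ much smaller than $\eta^3$ and $\delta\eta$. Let $V_r$ be the volume of a ball of radius $r$ in $\mathbb R^{N-2}$, and set
$$\mathcal Z=\int_{\mathcal M}\det(|\mathbf H|+\eta)\,\mathbf 1\{\|\operatorname{grad}f\|\le(1+\eta)r,\ (c,a)\in\mathcal B,\ \operatorname{dist}(W,\mathcal G)>\delta/2\}\,d\mathrm{vol}.$$
By Gaussian isoperimetry the last condition has probability at most $e^{-N\delta^2/16}$. Lemma A.1 and (7) yield
$$\mathbb E\mathcal Z\le V_r\exp\big(N(-\delta^2/32+o_\eta(1)+o(1))\big).$$

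Suppose some $z$ has $\|\operatorname{grad}f(z)\|\le r^2$ and $\operatorname{dist}(W(z),\mathcal G)>\delta$. Consider the tangent ellipsoid $\|(|\mathbf H(z)|+\eta)v\|\le r$. On it, $\|v\|\le r/\eta$, and the gradient at $\exp_zv$ has norm at most $r^2+r+Cr^2/\eta^2\le(1+\eta)r$. After parallel transport, $W$ changes by less than $\delta/2$ and $\mathbf H$ by less than $\eta^2$. The Jacobian of $\exp_z$ is at least $(1-\eta)^N$.

Integrating over this ellipsoid gives $\mathcal Z\ge(1-\eta)^{2N}V_r$. For small $\eta$, Markov's inequality proves (iii) with $\varepsilon=r^2$. ∎

Normalized Lipschitz spectral statistics concentrate at speed $N^2$. Apply (ii) on a finite grid and use monotonicity of the index. For every $\varepsilon>0$, w.h.p. at all critical points and for all $(c',a')$ in any fixed bounded set,
$$\Big|\tfrac1N\operatorname{index}\big(\sqrt\kappa\,SWS+\operatorname{diag}(c'I,-a'I)\big)-\mu(c',a')\Big|\le\varepsilon. \tag{8}$$

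## B Proof of Theorem 2.1

**The multipliers.** We use a concavity argument as in Ben Arous et al. (2024). Fix $(c_0,a_0)$ and let $(c,a)=(c_0+\beta b,a_0-\alpha b)$. Varying $b$ translates $\nu$ by $\sqrt{\alpha\beta}\,b$. So $L-\alpha\beta b^2/(2\kappa)$ has derivative $\frac{\alpha\beta}\kappa(\operatorname{Re}\omega-b)$, which is a decreasing bijection of $\mathbb R$ by Appendix A.2. The maximum occurs where $\operatorname{Re}\omega=b$.

Let $q=(\operatorname{Im}\omega)^2$ at that point, $t_1=c_0^2+\beta^2q$ and $t_2=a_0^2+\alpha^2q$. By (4), for every $b$,
$$L(c,a)\le\frac{\alpha\beta(b^2-q)}{2\kappa}+\frac\alpha2\log t_1+\frac\beta2\log t_2 .$$
Given $(c,a)$, choose $b=\kappa(c-a)/(1+\kappa)$. Then $b=\kappa(c_0-a_0)$ and $R=\frac{\alpha\beta b^2}{2\kappa}+\frac{\alpha c_0^2+\beta a_0^2}2$. Therefore
$$\Sigma\le\frac\alpha2(1+\log t_1-t_1)+\frac\beta2(1+\log t_2-t_2)-\frac{\alpha\beta q}2\Big(\frac1\kappa-1\Big).$$
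For $\kappa<1$ this gives $\Sigma\le0$, and equality requires $c_0,a_0\in\{\pm1\}$. By Lemma A.2(i), every critical point has $(c,a)$ within $o(1)$ of one of
$$\pm(1,1),\qquad\pm(1+2\kappa\beta,\,-1-2\kappa\alpha).$$

**The indices.** At these values $K=\sqrt\kappa W+E+\kappa\,\overline{\operatorname{tr}}E^{-1}$, where $E=\operatorname{diag}(c_0\sqrt{\alpha/\beta}\,I,-a_0\sqrt{\beta/\alpha}\,I)$. For $0\le t\le\sqrt\kappa$,
$$ts+E+t^2\,\overline{\operatorname{tr}}E^{-1}=(1+tE^{-1}\ell)^*E(1+tE^{-1}\ell).$$
Since $\|E^{-1}\ell\|^2=\overline{\operatorname{tr}}E^{-2}=1$, these operators are uniformly invertible. Strong freeness on a finite grid of $t$ and Lemma A.2(iii) give the same with $W(z)$ in place of $s$, at every critical point. So $\mathbf H$ has the index of $E$.

The types $(1,1)$ and $(-1,-1)$ thus have indices $m-1$ and $n-1$. The other two have indices $0$ and $N-2$. For large $N$, no two indices differ by one. By Morse's lacunary principle, the number of critical points of each index is the corresponding Betti number of $\mathcal M$. There are four in total, and one of each type if $n\ne m$.

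If $n=m$, Appendix E produces a point of type $(1,1)$ using only $\Sigma\le0$ from this appendix. Applying it to $-f$ produces one of type $(-1,-1)$. Again there is one of each type.

**The equilibrium.** The two diagonal blocks of a GOE matrix have extreme eigenvalues tending to $\pm2\sqrt\alpha$ and $\pm2\sqrt\beta$. Lemma A.2(iii) gives the stated limits for $\mathbf A$ and $\mathbf C$. By the Schur complement formula, a nondegenerate critical point is a DSE exactly when $\mathbf A\succ0$ and its index is $m-1$. This holds at $z^*$ if $\kappa<1/(4\alpha)$. It fails at the other three points, since at type $(-1,-1)$ the matrix $\mathbf A$ has a negative eigenvalue. ∎

## C Proof of Theorem 2.2

**Lemma C.1.** *Let $\alpha\ge1/4$ and $\kappa>1/(4\alpha)$. If $\mu(c+\lambda,a)=\beta$ for all $\lambda\ge0$, then $\Sigma(c,a)<0$.*

*Proof.* By (5), $\omega$ is real along this ray. By (3), it is bounded and
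$$a=e_2+\frac{\alpha\kappa}{e_2}-\frac{\alpha\kappa}{e_1}. \tag{9}$$
As $\lambda\to\infty$, we have $e_1\to\infty$, and (5) forces $e_2>0$. Hence $a\ge2\sqrt{\alpha\kappa}$.

Now take $\lambda=0$. By (5), either $e_1,e_2>0$, or $\alpha=\beta$ and $e_1,e_2<0$. In the second case (3) and (9) give $a\le-\sqrt{\alpha\kappa}$, a contradiction.

Put $r=\alpha/\beta\ge1/3$, $\sigma=e_2/e_1$ and $\vartheta=\sqrt{\alpha\kappa}/e_2$. By (3), $\vartheta<1$. By (9), the bound on $a$ reads $(1-\vartheta)^2\ge\sigma\vartheta^2$. Thus
$$\vartheta^2\le\frac r{r+\sigma^2},\qquad \vartheta\le\frac1{1+\sqrt\sigma}. \tag{10}$$

Let $\bar e=\alpha e_1+\beta e_2=\alpha c+\beta a$. Then $\frac12-R\le\frac12(1-\bar e^2)\le-\log\bar e$. Substituting (3) and (4),
$$\frac\Sigma\beta\le\frac{\vartheta^2(\sigma-1)^2}2-\Psi(r,\sigma),$$
where
$$\Psi(r,\sigma)=(r+1)\log\frac{r+\sigma}{r+1}-\log\sigma=\int_1^\sigma\frac{r(v-1)}{v(r+v)}\,dv .$$
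Define the increasing function $r_0(v)=v^{3/2}/(\sqrt v+2)$, so that $r_0(1)=1/3$. We have
$$\frac{(\sqrt\sigma-1)^2}2=\int_1^\sigma\frac{(v-1)\,dv}{2\sqrt v(\sqrt v+1)},\qquad \frac r{v(r+v)}>\frac1{2\sqrt v(\sqrt v+1)}\iff r>r_0(v).$$

*Case 1: $\sigma<1$, or $\sigma>1$ and $r\ge r_0(\sigma)$.* Then $r>r_0(v)$ for all $v$ strictly between $1$ and $\sigma$. By (10),
$$\Psi>\frac{(\sqrt\sigma-1)^2}2\ge\frac{\vartheta^2(\sigma-1)^2}2 .$$

*Case 2: $\sigma>1$ and $r<r_0(\sigma)$.* The quantity
$$\frac{r+\sigma^2}r\,\Psi(r,\sigma)=\int_1^\sigma\frac{r+\sigma^2}{r+v}\cdot\frac{v-1}v\,dv$$
decreases in $r$. At $r=r_0(\sigma)$ the prefactor on the left equals $(1+\sqrt\sigma)^2$, so the integral comparison of Case 1 shows that the quantity exceeds $(\sigma-1)^2/2$. The same then holds for smaller $r$. The first bound in (10) gives $\Psi>\vartheta^2(\sigma-1)^2/2$.

*Case 3: $\sigma=1$.* Then $\omega=0$ and $c=a\ge2\sqrt{\alpha\kappa}>1$. So $\Sigma=\frac12+\log a-\frac{a^2}2<0$. ∎

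Consider the compact sets
$$\mathcal K_\varepsilon=\{(c,a)\in\mathcal B:\ |\mu(c+\lambda,a)-\beta|\le\varepsilon\text{ for }0\le\lambda\le1/\varepsilon\}.$$
They decrease as $\varepsilon\downarrow0$. By Lemma C.1 and continuity, $\Sigma<0$ on some $\mathcal K_\varepsilon$. By Lemma A.2(i), w.h.p. no critical point has $(c,a)\in\mathcal K_\varepsilon$.

At a DSE, $\mathbf H+\lambda\operatorname{diag}(I,0)$ has index $m-1$ for every $\lambda\ge0$. By (8), w.h.p. every DSE has $(c,a)\in\mathcal K_\varepsilon$. So there is none. ∎

## D Proof of Proposition 3.1

We use successive Gaussian conditioning, as in Bolthausen (2014). All limits are in probability. Let $P_1,P_2$ be the block projections, and let $\hat z_0=(\sqrt\beta x_0,\sqrt\alpha y_0)$.

We construct isometries $\iota_k:\mathcal H_k\to\mathbb R^N$, each extending the last, with $\iota_0o=\hat z_0$. Let $V_k$ be the range of $\iota_k$. Define $\Lambda_k:\mathcal F_k\to\mathbb R^N$ on the $p$-th summand by the contraction
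$$\Lambda_k\phi=\sqrt{p/N}\;Z_p[\iota_k^{\otimes(p-1)}\phi].$$
Then $\nabla h(\iota_kw)=\Lambda_k\Phi(w)$ exactly.

The map $\iota_{k+1}$ will depend only on $\Lambda_0,\dots,\Lambda_k$. These reveal exactly the components of each $Z_p$ with at most one factor in $V_k^\perp$. By induction, the remaining components are conditionally standard Gaussian. We prove that
$$\Lambda_k^\top P_s\Lambda_k\to\alpha_sI,\qquad\Lambda_k^\top P_s\hat z_0\to0\qquad(s=1,2). \tag{11}$$

For $k=0$, the columns of $\Lambda_0$ are independent with laws $\mathcal N(0,(I+(p-1)\hat z_0\hat z_0^\top)/N)$. So (11) holds.

Assume (11) for $k$. Since $\overline{\operatorname{tr}}D^2=1$, the map $to+\phi\mapsto t\hat z_0-D\Lambda_k\phi$ is asymptotically an isometry on $\mathcal H_{k+1}$. It agrees with $\iota_k$ on $\mathcal H_k$ up to $o(1)$. Gram–Schmidt corrects it by $o(1)$ to an isometry $\iota_{k+1}$ extending $\iota_k$. Since $\overline{\operatorname{tr}}D=0$, (11) also gives the cancellation
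$$\Lambda_k^\top\iota_{k+1}\to0. \tag{12}$$

A new column of $\Lambda_{k+1}$ has the form $\sqrt{p/N}\,Z_p[Q]$, where $Q$ is a unit tensor in $\mathrm{Sym}^{p-1}(V_{k+1})$ orthogonal to $\mathrm{Sym}^{p-1}(V_k)$. Its inner product with a vector $v$ is $\sqrt{p/N}\langle Z_p,\operatorname{sym}(Q\otimes v)\rangle$.

- If $v\perp V_{k+1}$, the tensor $\operatorname{sym}(Q\otimes v)$ has at least two factors in $V_k^\perp$. Two such tensors have inner product $\langle Q,Q'\rangle\langle v,v'\rangle/p$. So the projections of the new columns onto $V_{k+1}^\perp$ are conditionally independent, with law $\mathcal N(0,I/N)$ on that space.
- If $v\in V_{k+1}$, the tensor has at least one factor in $V_{k+1}\ominus V_k$. The part with exactly one such factor contributes a bounded combination of entries of (12). The remaining part is conditionally Gaussian with variance $O(1/N)$.

The new columns are therefore fresh Gaussian vectors up to $o(1)$. This proves (11) for $k+1$.

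Finally, set $X=P_1\iota_{k+1}/\sqrt\beta$ and $Y=P_2\iota_{k+1}/\sqrt\alpha$. By (11) they are asymptotic isometries. Uniformly on the unit ball of $\mathcal H_k$,
$$\big(-\sqrt\beta\,\nabla_xf,\ \sqrt\alpha\,\nabla_yf\big)(Xw,Yw)=-D\nabla h(\iota_kw)=\iota_{k+1}\Phi(w)+o(1).\qquad∎$$

## E Proof of Theorem 3.1

**Reaching a neighborhood.** Since $\Phi(o)\perp o$, we have $\theta_0=\pi/2$. One step moves $w_t$ toward $\Phi(w_t)$ through the angle $\varphi_t=\arctan(\gamma\sin\theta_t)\le\theta_t$. The image under $\Phi$ moves by at most $\sqrt\kappa\,\varphi_t$. Therefore
$$\theta_{t+1}\le\theta_t-(1-\sqrt\kappa)\arctan(\gamma\sin\theta_t),$$
and $\theta_t\to0$. By (1), for every $\varepsilon>0$ there is a constant $t_0$ such that w.h.p. $z=z_{t_0}$ satisfies
$$\|\operatorname{grad}f(z)\|\le\varepsilon,\qquad|c-1|\le\varepsilon,\qquad|a-1|\le\varepsilon. \tag{13}$$

**A contraction on a ball of fixed radius.** We have $\ell^*D\ell=0$, and $D\ell$ is an isometry. Hence
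$$(Ds)^j=\sum_{i=0}^j(D\ell)^i(D\ell^*)^{j-i},\qquad\|(Ds)^j\|\le(j+1)\|D\|.$$
This is the mechanism behind the spectral radius formula of Haagerup and Larsen (2000). With $\rho_0=1-\gamma+\gamma\sqrt\kappa<\rho$, the binomial formula gives
$$\|(1-\gamma-\gamma\sqrt\kappa Ds)^k\|\le(k+1)\|D\|\rho_0^k .$$
Since $JSWS=S^{-1}(DW)S$, strong freeness provides a constant $k$ for which
$$\mathcal G=\big\{W:\ \|W\|\le3,\ \|((1-\gamma)I-\gamma\sqrt\kappa JSWS)^k\|\le\rho^k/8\big\}$$
has probability tending to one. We have $\Sigma\le0$ by Appendix B, so Lemma A.2(iii) applies to $\mathcal G$.

Under (13), the next $k$ iterates stay within $O(\varepsilon)$ of $z$. The derivative of $\mathbf T^k$ at $z$ is then within $O(\varepsilon)$ of $(I-\gamma J\mathbf H(z))^k$. For small $\delta$ and $\varepsilon$, its norm is at most $\rho^k/4$. The second derivatives of $\mathbf T^k$ are bounded. So this norm is at most $\rho^k/2$ on a closed convex ball about $z$, whose radius is independent of $N$ and of small $\varepsilon$.

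Since $\mathbf T^k$ moves $z$ by $O(\varepsilon)$, it is a contraction of that ball for small $\varepsilon$. Its fixed point $z'$ is within $O(\varepsilon)$ of $z$. The point $\mathbf Tz'$ also lies in the ball and is fixed by $\mathbf T^k$, so $\mathbf Tz'=z'$.

Thus $z'$ is a critical point with $(c,a)$ near $(1,1)$, and $\operatorname{dist}(z_t,z')\le C_0\rho^t$ for all $t$. This is the existence statement used in Appendix B. The uniqueness proved there gives $z'=z^*$. ∎

## F Proof of Theorem 3.2

By (1), it suffices to show $\sin\theta>\Delta$, where $\theta$ is the angle between any unit vector $w\in\mathcal H_t$ and $\Phi(w)$.

Let $\Pi_k$ be the orthogonal projection onto $\mathcal H_k$, and put $q_k=\|\Pi_kw\|^2$. By construction,
$$\Pi_0\Phi(w)=0,\qquad\|\Pi_{k+1}\Phi(w)\|^2=\zeta'(q_k).$$
The operator $ww^\top-\Phi(w)\Phi(w)^\top$ has rank at most two, with eigenvalues $\pm\sin\theta$. Hence $q_0\le\sin\theta$ and $q_{k+1}\le\zeta'(q_k)+\sin\theta$.

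Let $\bar q$ attain the maximum defining $\Delta$. Then $\Delta\le\bar q<1$. If $\sin\theta\le\Delta$, monotonicity of $\zeta'$ gives $q_k\le\bar q$ for all $k$ by induction. This contradicts $q_t=1$. ∎

## G Proof of Theorem 3.3

At a $\tau$-stable point, $\mathbf H+\lambda J_\tau^{-1}$ is invertible for all $\lambda>0$. Letting $\lambda\to\infty$ shows that
$$\operatorname{index}(\mathbf H+\lambda J_\tau^{-1})=m-1\qquad\text{for all }\lambda>0. \tag{14}$$

### G.1 Part (a)

Take $\mathcal K_\varepsilon$ from Appendix C. By (8) and (14), w.h.p. every $\tau$-stable point satisfies $|\mu(c+\lambda,a+\lambda/\tau)-\beta|\le\varepsilon/2$ for $0\le\lambda\le1/\varepsilon$, uniformly in $\tau\ge1$. Since $\mu$ is Lipschitz, for large $\tau$ this puts $(c,a)$ in $\mathcal K_\varepsilon$. W.h.p. no critical point has its multipliers there.

### G.2 Part (b)

Now $S=I$ and $\mathbf H=\sqrt\kappa W+uJ+bI$, with $u=(c+a)/2$ and $b=(c-a)/2$. We use $(u,b)$ as the arguments of $\mu$ and $L$. The law $\nu$ is symmetric about $b$, and $R\ge u^2/2$.

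At $b=0$, symmetry makes $\omega$ purely imaginary, and (3) and (4) give two cases.

- If $|u|\ge\sqrt\kappa$, then $\omega=0$ and $L(u,0)=\log|u|$.
- If $|u|<\sqrt\kappa$, then $|e_1|^2=|e_2|^2=\kappa$, the density of $\nu$ at zero is positive, and $L(u,0)=\frac12(\log\kappa-1+u^2/\kappa)$.

In particular $L(1,0)>0$.

**Lemma G.1.** *There is $\delta_1>0$ such that, for large $N$ and all $(u,b)$ within $\delta_1$ of $(1,0)$,*
$$\mathbb P(|\det\mathbf H|\le e^{\delta_1N}\mid u,b)\le e^{-\delta_1N}.$$

*Proof.* Let $k=\lfloor\eta N\rfloor$. Write $\mathbf H=\left(\begin{smallmatrix}U&V\\V^\top&U'\end{smallmatrix}\right)$ with $U'$ of size $k$, and condition on $U,U'$. The determinant has degree at most two in each Gaussian column $V_j$.

By Carbery and Wright (2001), a nonnegative Gaussian polynomial $g$ of degree at most four satisfies $\mathbb P(g\le t\,\mathbb Eg)\le Ct^{1/4}$. Hence $\mathbb Eg^{-1/8}\le C'(\mathbb Eg)^{-1/8}$. Apply this successively to $\mathbb E[(\det\mathbf H)^2\mid V_1,\dots,V_j]$, for $j=k,\dots,1$:
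$$\mathbb E_V|\det\mathbf H|^{-1/4}\le C'^k\big(\mathbb E_V(\det\mathbf H)^2\big)^{-1/8}. \tag{15}$$

Diagonalize $U$, with $|\lambda_1|\le|\lambda_2|\le\cdots$, and let $V'$ be the first $k$ rows of $V$. The determinant has degree at most $2k$ in $V$. Its terms of degree $2k$ in $V'$ sum to $\pm(\det V')^2\prod_{j>k}\lambda_j$.

By Hermite orthogonality, the second moment of a polynomial in standard Gaussians is at least $\sum_{\mathbf i}\mathbf i!\,|\mathrm{coef}_{\mathbf i}|^2$, summed over its top-degree monomials. For the squared $k\times k$ determinant this sum equals $\mathbb E|\det\Gamma|^4\ge(k!)^2$, where $\Gamma$ is a standard complex Gaussian matrix. Thus
$$\big(\mathbb E_V(\det\mathbf H)^2\big)^{1/2}\ge(\kappa/N)^k\,k!\prod_{j>k}|\lambda_j| .$$

The limiting spectral law of $U$ has uniformly bounded density and support, and tends to $\nu$ as $\eta\to0$. Except with probability $e^{-\Omega(N)}$, the norm of $U$ is bounded and fewer than $k$ eigenvalues have modulus below $\eta/C$. Concentration of $\sum_j\log\max(|\lambda_j|,\eta/C)$ then bounds the last display below by $\exp(N(L(u,b)-o_\eta(1)))$.

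Choose $\eta$ small compared with $L(1,0)$. Markov's inequality and (15) prove the lemma. ∎

Put $\chi=(\tau-1)/(\tau+1)$, so that $J_\tau^{-1}$ is a positive multiple of $J+\chi I$. By (8), (14) and compactness, the parameters $(u,b,\chi)$ of all stable points lie w.h.p. in any given neighborhood of the compact set
$$\{(c,a)\in\mathcal B,\ |\chi|\le1,\ \mu(u+\lambda,b+\lambda\chi)=\tfrac12\text{ for }0\le\lambda\le1\}.$$
It suffices to exclude a neighborhood of each point $(u,b,\chi)$ of this set.

*Case $|u|\ge\sqrt\kappa$.* The condition $\mu=1/2$ says that the centered law has no mass in $(-|b|,|b|)$. Its logarithmic potential is even and concave there, so $L(u,b)\le\log|u|$. Thus $\Sigma\le\frac12+\log|u|-\frac{u^2}2<0$, and Lemma A.2(i) applies.

*Case $|u|<\sqrt\kappa$.* Positivity of the density at the center forces $b=\chi=0$. In a neighborhood of radius $\delta$, the matrix $M=J_\tau\mathbf H$ is within $O(\delta)$ of $uI+\sqrt\kappa JW$.

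Since $J$ and $s$ are free and centered, $N^{-1}\operatorname{tr}(JW)^j\to0$ for $j\ge1$. On the event that $\|W\|$ is bounded, these traces concentrate at speed $N^2$. So by Lemma A.2(ii), for each fixed polynomial $g$, w.h.p. all critical points in the neighborhood satisfy
$$N^{-1}\operatorname{tr}g(M)=g(u)+O(\delta).$$

If $u<0$, the trace of $M$ already contradicts stability. Suppose $u\ge0$, and fix $t>0$. At a stable point, the eigenvalues of $M$ lie in a fixed closed right half-disc. There $|\lambda|\le|\lambda+t|$, and $\log(\lambda+t)$ is a uniform limit of polynomials by Runge's theorem. For small $\delta$, stability therefore implies
$$|\det\mathbf H|\le\big((u+t)e^t\big)^N. \tag{16}$$
By (6), the expected number of critical points in the neighborhood satisfying (16) is at most
$$\exp\Big(N\big(\tfrac12-\tfrac{u^2}2+\log(u+t)+2t\big)\Big)$$
times the supremum, over the neighborhood, of the conditional probability of (16).

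If $u\ne1$, the exponent is negative for small $t$. If $u=1$, it is at most $3tN$, and Lemma G.1 supplies a factor $e^{-\delta_1N}$ when $3t<\delta_1$. This proves (b).

### G.3 Starting points

At a critical point that is not $\tau$-stable, $I-\gamma J_\tau\mathbf H$ has an eigenvalue of modulus greater than one. By the center-stable manifold theorem, which does not require invertibility (Hirsch et al., 1977, Section 5), the points whose forward orbits stay near it form a null set.

The map $\mathbf T$ is analytic and homotopic to the identity. It has degree one, so its Jacobian determinant is not identically zero and vanishes only on a null set. Preimages of null sets are therefore null. A convergent orbit converges to one of finitely many critical points, so its starting point lies in a countable union of such preimages. ∎
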